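\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{nota}{Remark}
\newcommand{\X}{\mathbf{X}}

\begin{document}
\title{The Upcrossings Index when the Extremal Index Vanishes:\\ A Phase Transition for Linear Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} When the extremal index $\theta$ of a stationary sequence is positive, the upcrossings index $\eta$ is determined by $\theta$ and the law of two consecutive variables. We determine $\eta$ for a class in which this relation gives no information: two-sided linear processes with coefficients of order $|j|^{-\beta}$, $\beta>1/2$, whose innovations have an atom at their upper endpoint. Under a regular variation condition we show that $\theta=0$, while $\eta$ exists, is positive and governs the maximum. There is a phase transition. Suppose the remaining mass within $x$ of the atom is regularly varying in $x$ with index $\alpha>0$. High upcrossings are asymptotically Poisson if $\alpha\beta\ge1$, and also if the atom is isolated. They cluster if $\alpha\beta<1$. We obtain the exact upcrossing rate, the compound Poisson limit and a formula for $\eta$. In the clustered phase every runs estimator with fixed run length converges to the wrong value $1$, whereas run length $\log n$ is consistent in both phases.

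\section{Introduction and preliminary results}

Consider a stationary sequence $\X=\{X_t\}_{t\in\mathbb Z}$ whose marginal distribution has right endpoint $x_F\le\infty$, and put $M_n=\max(X_1,\dots,X_n)$. An upcrossing of the level $u$ at time $i$ is the event $A_i=\{X_i\le u<X_{i+1}\}$. We write
\[
p=p(u)=P(X_0>u),\qquad \mu=\mu(u)=P(A_0),\qquad \mu_m=P(A_0\cap A_{-1}^c\cap\dots\cap A_{-m}^c).
\]
All levels in this paper tend to $x_F$ from below. For levels $u=u_n$, the upcrossings form the point process $\widetilde N_n=\sum_{i=1}^{n-1}\mathbf 1_{A_i}\delta_{i/n}$ on $[0,1]$.

\begin{defi}[\cite{llr}, \cite{fer}]
$\X$ has extremal index $\theta$ if for every $\tau>0$ there are levels with $np(u_n)\to\tau$ and $P(M_n\le u_n)\to e^{-\theta\tau}$. It has upcrossings index $\eta$ if for every $\nu>0$ there are levels with $n\mu(u_n)\to\nu$ and $P(\widetilde N_n([0,1])=0)\to e^{-\eta\nu}$.
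\end{defi}

Ferreira \cite{fer} observed that $\theta\tau=\eta\nu$ when the same levels serve both purposes. She also introduced local dependence conditions $\widetilde D^{(k)}$ under which
\begin{equation}\label{local}
\eta=\lim\mu_{k-1}/\mu .
\end{equation}
Sebasti\~ao {\it et al.} \cite{seb} based their runs estimator on the case $k=3$. Martins and Sebasti\~ao \cite{mar} treated other fixed $k$ and blocks estimators. At order statistic levels, both papers assume that $\mu$ and $p$ have the same order, and then $\eta$ is a rescaled version of $\theta$.

The situation changes if $\mu/p\to0$. Since
\begin{equation}\label{rice}
P(M_n>u)\le p+n\mu,
\end{equation}
the extremal index is then zero and does not locate the maximum. One may still hope that $P(M_n\le u)\approx e^{-\eta n\mu}$ with $\eta>0$; the case $\eta=1$ is Rice's approximation. This is where the upcrossings index is needed in its own right, so one wants to know whether it exists, what it equals and how to estimate it. For Markov chains with $\theta=0$ see Asmussen \cite{asm}, and for a general description of such maxima by phantom distribution functions see Doukhan {\it et al.} \cite{djl}.

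We answer these questions for a class of linear processes. The classical results on linear processes give a positive extremal index. They cover heavy tails (Davis and Resnick \cite{dr85}), smooth light tails (Rootz\'en \cite{roo}, Kl\"uppelberg and Lindner \cite{kl}), and innovations that vary regularly at a finite endpoint without an atom there (Davis and Resnick \cite{dr91}). The autoregression with discrete uniform innovations of Chernick {\it et al.} \cite{chm}, which is a test case in \cite{seb}, also has $\theta>0$.

We take innovations with an atom at the upper endpoint and a two-sided filter decaying like $|j|^{-\beta}$. Long memory is allowed. A high value is then produced by about $\log(1/p)$ innovations that are pushed towards the atom. Shifting this configuration by one step has little effect, so excursions last for a time $T\to\infty$ and $\theta=0$. An innovation that is off the atom and lies inside an excursion cuts a notch in the path, which causes a further upcrossing. Suppose the mass near the atom varies regularly with index $\alpha$. We prove the following.
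\begin{itemize}
\item If $\alpha\beta\ge1$, or the atom is isolated, there are no notches in the limit. Excursions are parabolas with normal slope and $\eta=1$.
\item If $\alpha\beta<1$, the notches survive. The slope is stable with index $1+\alpha\beta$, and $\eta\in(0,1)$ depends only on $\alpha$ and $\beta$. Nevertheless $\mu_m/\mu\to1$ for every fixed $m$, so (\ref{local}) fails for every $k$.
\end{itemize}

Several of the tools are borrowed. Exponential tilting of infinite weighted sums was used by Davis and Resnick \cite{dr91} and Lifshits \cite{lif}, and for clusters of large deviations by Chakrabarty and Samorodnitsky \cite{cs}. Our local limit theorem follows Stone \cite{sto} and Breiman \cite[Chapter 10]{bre}. Comparison with a grid and weighting by the slope come from the continuous time theory; see Leadbetter {\it et al.} \cite{llr} and Albin \cite{alb}. A parabolic shape also appears in Fukushima's work on Poisson potentials \cite{fuk}. We use the theorems of Karamata and Potter as given in \cite{bgt}.

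Section 2 introduces the processes and Section 3 proves the local limit theorems. The upcrossing rate is found in Section 4. Section 5 contains the main result, Theorem \ref{main}. Estimation is treated in Section 6, examples and a closed formula in Section 7, and Section 8 concludes.

\section{The linear processes and their time scale}

Let $\xi$ and $\xi_j$, $j\in\mathbb Z$, be i.i.d.\ nonnegative variables with $E\xi^2<\infty$ and $q=P(\xi=0)\in(0,1)$. Put $Z_j=E\xi-\xi_j$ and
\[
X_t=\sum_{j\in\mathbb Z}c_{j-t}Z_j ,
\]
where, for some $\beta>1/2$ and as $j\to\infty$,
\begin{equation}\label{filter}
c_j=c_{-j}>0,\qquad c_j\to0,\qquad c_j-c_{j+1}\sim\beta j^{-\beta-1}.
\end{equation}
A constant factor in the filter would only rescale the levels. The sequence $\X$ is time reversible. By L\'evy's theorem, a convergent series of independent variables has no atoms if the product of the largest atoms of its terms is zero. Hence $p$ and $\mu$ are continuous, and the $X_t$ are almost surely distinct. From (\ref{filter}) we get $c_j\sim|j|^{-\beta}$, $|c_{j-1}/c_j-1|\le C/(1+|j|)$ and
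\begin{equation}\label{ratio}
c_{j-h}/c_j-1=(1+o(1))\{(1-h/j)^{-\beta}-1\}\quad\text{as }|j|\to\infty,\text{ uniformly for }h/j\le1/2 .
\end{equation}
Here and below $C$ and $a$ are positive constants that do not depend on the level and may change from line to line.

We assume throughout that one of the following holds as $x\downarrow0$.
\begin{enumerate}
\item[{\bf(G)}] $\ell(x)=E[\xi^{-1/\beta};\,\xi>x]$ is slowly varying. We then put $\gamma=2$.
\item[{\bf(S)}] $F_0(x)=P(0<\xi\le x)$ is regularly varying with index $\alpha\in(0,1/\beta)$. We then put $\gamma=1+\alpha\beta$.
\end{enumerate}

\begin{nota}
Condition (G) holds if $E[\xi^{-1/\beta};\xi>0]<\infty$, in particular if the atom is isolated. By Karamata's theorem it also holds if $F_0$ is regularly varying with index $\alpha\ge1/\beta$. Thus the two conditions together cover every index $\alpha>0$.
\end{nota}

The limiting shape of an excursion will be the following process $W$. Under (G),
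\[
W(t)=\zeta t-t^2/2,\qquad \zeta\text{ standard normal}.
\]
Under (S), let $x_i$ be the points of a Poisson process on $\mathbb R$ with intensity $|x|^{\alpha\beta}dx$, in order of increasing modulus. Give them independent Gamma$(\alpha,1)$ marks $g_i$, and put
\begin{equation}\label{W}
W(t)=\sum_i g_i\bigl(1-|1-t/x_i|^{-\beta}\bigr).
\end{equation}
For $|x_i|\ge2|t|$ the $i$th term is $-\beta tg_i/x_i+O(t^2g_i/x_i^2)$. The signs of the $x_i$ are symmetric, and $\sum(g_i+g_i^2)/x_i^2<\infty$ almost surely since $\alpha\beta<1$. So the series converges, $W$ is continuous with values in $[-\infty,\infty)$, and $W'(0)=-\beta\sum g_i/x_i$. The exponential formula for Poisson sums gives
\begin{equation}\label{stable}
-\log Ee^{izW'(0)}=2\int_0^\infty E\Bigl(1-\cos\frac{z\beta g_1}{x}\Bigr)x^{\gamma-1}dx=|\sigma z|^\gamma,\quad
\sigma^\gamma=\frac{\pi\beta^\gamma\,\Gamma(\alpha+\gamma)}{\Gamma(\alpha)\Gamma(1+\gamma)\sin(\pi\gamma/2)} .
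\end{equation}
In both cases define, with $x^-=\max(-x,0)$,
\begin{equation}\label{RH}
R=E\,W'(0)^-,\qquad H=E\bigl[W'(0)^-;\ W(t)<0\text{ for all }t>0\bigr].
\end{equation}
Then $R=H=(2\pi)^{-1/2}$ under (G), and $R=\sigma\Gamma(1-1/\gamma)/\pi$ under (S).

To find the time scale we tilt the innovations. For $s\ge0$ let
\[
w(s)=q^{-1}E[e^{-s\xi};\,\xi>0],\qquad \psi=\log(1+w),\qquad \kappa(s)=\log Ee^{sZ_0}=sE\xi+\log q+\psi(s).
\]
Let $P^s$ be the law of $\xi$ reweighted by $e^{-s\xi}$. Then $P^s(\xi>0)=w(s)/(1+w(s))$, and $v(s)=s^2\kappa''(s)$ is the variance of $s\xi$ under $P^s$. Because of the atom,
\begin{equation}\label{v}
qE[\xi^2e^{-s\xi}]\le\kappa''(s)\le q^{-1}E[\xi^2e^{-s\xi}].
\end{equation}
It follows that $\kappa''(s')\le C\kappa''(s)$ for $s'\ge s$, and that
\begin{equation}\label{mom}
v(s)\le C\min\{s^2,w(s/2)\},\qquad E^s(s\xi)=s|\psi'(s)|\le Cw(s/2),\qquad E^s(s\xi)^3\le Cv(s/2).
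\end{equation}
In particular $s^3|\kappa'''(s)|+s|v'(s)|\le Cv(s/2)$. Finally put
\[
V(y)=\int_y^\infty v(x^{-\beta})x^{-2}dx .
\]

\begin{lema}\label{rv}
As $y\downarrow0$, $V$ is regularly varying with index $\gamma-2$. The ratio $w(y^{-\beta})/(yV(y))$ tends to zero under (G) and to a positive constant under (S). Under (S), $w$ is regularly varying at infinity with index $-\alpha$, and the law of $s\xi$ under $P^s(\,\cdot\mid\xi>0)$ tends to Gamma$(\alpha,1)$ as $s\to\infty$.
\end{lema}

\begin{proof}
Under (S) the regular variation of $w$ is Karamata's theorem. The conditional Laplace transform of $s\xi$ is $w(s(1+z))/w(s)$, which tends to $(1+z)^{-\alpha}$ for $z>-1$. So the law and its moments converge, and $v\sim\alpha(\alpha+1)w$. Integration gives $V(y)\sim v(y^{-\beta})/((2-\gamma)y)$.

Under (G), $P(x/2<\xi\le x)\le x^{1/\beta}\{\ell(x/2)-\ell(x)\}=o(x^{1/\beta}\ell(x))$. Summing over dyadic intervals gives $F_0(x)=o(x^{1/\beta}\ell(x))$. By Potter's bounds,
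\[
qw(s)=\int_0^\infty F_0(z/s)e^{-z}dz=o\bigl(s^{-1/\beta}\ell(1/s)\bigr).
\]
Insert (\ref{v}) into $V$ and keep only $\xi^{1/\beta}\le x\le2\xi^{1/\beta}$. This gives $V(y)\ge a\ell(y^\beta)$, so $w(y^{-\beta})=o(yV(y))$. As $V$ decreases, (\ref{mom}) now yields $y|V'(y)|=v(y^{-\beta})/y=o(V(y))$. Hence $V$ is slowly varying.
\end{proof}

For $\lambda>0$ put
\[
s_j=\lambda c_j,\qquad J=\lambda^{1/\beta},\qquad \Lambda=\sum_j\kappa(s_j),\qquad dP_\lambda=e^{\lambda X_0-\Lambda}dP .
\]
Since $0\le\kappa(s)\le Cs^2$, this defines a probability under which the $\xi_j$ are independent with laws $P^{s_j}$. The mean $E_\lambda X_0=\sum c_j\kappa'(s_j)$ increases continuously from $0$ to $x_F=E\xi\sum c_j$. We link $\lambda$ to the level by $E_\lambda X_0=u$. Limits are taken as $u\uparrow x_F$, that is, as $\lambda\to\infty$, and inequalities are asserted for $\lambda$ large.

The time scale $T=T(u)$ is the smallest positive solution of
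\begin{equation}\label{T}
2\beta^2T^2V(T/J)=J\quad\text{under (G)},\qquad\qquad T\,w\bigl((T/J)^{-\beta}\bigr)=1\quad\text{under (S)}.
\end{equation}
By Lemma \ref{rv}, $T^2V(T/J)/J$ has a positive finite limit in both cases. Therefore
\[
T=J^{1-1/\gamma+o(1)}\qquad\text{and}\qquad T=O(\sqrt J).
\]

\begin{lema}\label{sums}
Fix $b,M>0$ and put $\epsilon=(\gamma-1)/2$.
\begin{enumerate}
\item[{\bf i)}] $Tw(bs_j)\le C\{(1+|j|)/T\}^\epsilon$ for $|j|\le MT$. Under (G), $C$ can be replaced by $o(1)$.
\item[{\bf ii)}] If $h\to\infty$ and $h=o(J)$, then $\sum_{j>h}v(bs_j)j^{-2}\sim b^{-1/\beta}V(b^{-1/\beta}h/J)/J$. In particular
\[
\Sigma_b(M):=T^2\sum_{|j|>MT}v(bs_j)j^{-2}\longrightarrow C_bM^{\gamma-2},
\]
where $C_b$ does not depend on $M$, and $C_1=\beta^{-2}$ under (G).
\end{enumerate}
\end{lema}

\begin{proof}
We have $bs_j\ge y_j^{-\beta}$ with $y_j=C(1+|j|)/J$. By Lemma \ref{rv}, $w(bs_j)=O(y_jV(y_j))$, with $o$ in place of $O$ under (G). Part i) follows from Potter's bound for $yV(y)$, which has index $\gamma-1$ and is of order $1/T$ at $y=T/J$.

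For ii), note that $s_j\sim(x/J)^{-\beta}$ uniformly for $j>h$ and $|x-j|\le1$. Also $|v(s')-v(s)|\le C|s'/s-1|v(s/4)$ when $1/2\le s'/s\le2$. So the sum differs from $\int_h^\infty v(b(x/J)^{-\beta})x^{-2}dx$ by $o(V(h/J)/J)$. A change of variables evaluates the integral.
\end{proof}

\section{Local limit theorems}

Write
\[
S=\lambda(X_0-u)=\sum_jS_j,\qquad S_j=s_j(Z_j-\kappa'(s_j)),\qquad B^2=\operatorname{Var}_\lambda S=\sum_jv(s_j).
\]
By (\ref{v}) and (\ref{mom}), $B^2\asymp J$ and $\sum E_\lambda|S_j|^3=O(J)$. So $S/B$ is asymptotically standard normal under $P_\lambda$. An upcrossing will confine $S$ to an interval of length about $1/T$, and we need a limit theorem on that scale. The smoothing comes from the indices in $I=[J,2J]\cap\mathbb Z$.

\begin{lema}\label{llt}
{\bf i)} If $A\subset\mathbb Z$ contains $I$ or $-I$, then for every $x$ and every $\delta\ge J^{-3/4}$,
\[
P_\lambda\Bigl(x\le\sum_{j\in A}S_j\le x+\delta\Bigr)\le C\delta/B .
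\]
{\bf ii)} Let $Y$ be a vector of fixed dimension that is affine in the $\xi_j$, with coefficients $\mathbf y_j$ satisfying $\sum_{j\in I}|\mathbf y_j|^2=O(1)$. Suppose that under $P_\lambda$ the pair $(S/B,Y)$ converges in law to $(\zeta_0,Y_\infty)$, with $\zeta_0$ independent of $Y_\infty$. Let $T'=1$ or $T'=T$. Then
\[
\sqrt{2\pi}\,BT'\,P_\lambda(T'S\in dx,\ Y\in dy)\longrightarrow dx\,P(Y_\infty\in dy)
\]
weakly, when $x$ is restricted to any bounded interval.
\end{lema}

\begin{proof}
Choose a compact $K_0\subset(0,\infty)$ with $P(\xi\in K_0)>0$. The $s_j$, $j\in I$, are bounded away from $0$ and $\infty$. Pairing $K_0$ with the atom gives
\[
1-|E_\lambda e^{iz\xi_j}|^2\ge aE[1-\cos z\xi;\ \xi\in K_0],\qquad j\in I .
\]
For $x\in K_0$ and $|\omega|\le J^{3/4}$ we have $\sum_{j\in I}(1-\cos\omega xs_j)\ge aJ\min(1,\omega^2)$. This is clear for small $|\omega|$. Otherwise, the $s_j$ decrease with gaps of order $1/J$, so the sum is at least $aJ\{\int_{2^{-\beta}}^1(1-\cos\omega xs)\,ds-o(1)\}$, and the integral is bounded below. Since $1-\cos(x+y)\ge\frac12(1-\cos x)-\frac12y^2$, we get for any reals $z_j$
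\begin{equation}\label{four}
\prod_{j\in I}\bigl|E_\lambda e^{i(\omega s_j+z_j)\xi_j}\bigr|\le\exp\Bigl(C\sum_{j\in I}z_j^2-aJ\min(1,\omega^2)\Bigr),\qquad|\omega|\le J^{3/4}.
\end{equation}
The same holds for $-I$. Esseen's inequality bounds the probability of an interval of length $\delta$ by $C\delta\int_{-1/\delta}^{1/\delta}|\phi|$, where $\phi$ is the characteristic function. This proves i).

For ii), let $f$ be continuous and integrable, with compactly supported Fourier transform $\hat f$. Then
\[
BT'E_\lambda\bigl[f(T'S)e^{i\langle z,Y\rangle}\bigr]
=\frac1{2\pi}\int\hat f\Bigl(\frac{\omega}{BT'}\Bigr)E_\lambda e^{i\omega S/B+i\langle z,Y\rangle}d\omega
\longrightarrow\frac{\int f}{\sqrt{2\pi}}\,Ee^{i\langle z,Y_\infty\rangle}.
\]
Indeed, by (\ref{four}) the integrand is at most $Ce^{-a\omega^2}$ for $|\omega|\le B$, and the rest of the integral is $O(Je^{-aJ})$. Fix one strictly positive function $f_0$ of this kind and take $f(x)=f_0(x)e^{iz_0x}$. By the continuity theorem, the measures weighted by $f_0(x)$ converge weakly. On a bounded interval we may divide by $f_0$.
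\end{proof}

We turn to the increments. Put $\varepsilon_{j,h}=s_{j-h}/s_j-1$. Since $\sum_j\kappa(s_{j-h})=\sum_j\kappa(s_j)$,
\[
D_h:=\lambda(X_h-X_0)=\sum_jD_{j,h},\qquad D_{j,h}=-\varepsilon_{j,h}s_j\xi_j+\psi(s_j)-\psi(s_{j-h}).
\]
Let $D^{(1)}$ and $D^{(2)}$ be the sums of $D_{j,1}$ over $j>0$ and over $j\le0$.

\begin{lema}\label{profile}
Let $h_i/T\to t_i>0$ for $1\le i\le k$. Under $P_\lambda$,
\[
(S/B,\ TD_1,\ D_{h_1},\dots,D_{h_k})\xrightarrow{d}(\zeta_0,\ W'(0),\ W(t_1),\dots,W(t_k)),
\]
where $\zeta_0$ is standard normal and independent of $W$. Moreover $TD^{(1)}$ and $TD^{(2)}$ are uniformly integrable as $\lambda\to\infty$.
\end{lema}

\begin{proof}
For $|j|\ge2h$ we have $|\varepsilon_{j,h}|\le Ch/|j|$ and $s_{j-h}\asymp s_j$. Taylor's formula for $\kappa$ gives, for some fixed $b>0$,
\begin{equation}\label{taylor}
D_{j,h}=\varepsilon_{j,h}S_j-\tfrac12\varepsilon_{j,h}^2v(s_j)+O\bigl(|\varepsilon_{j,h}|^3v(bs_j)\bigr),
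\end{equation}
with a nonrandom remainder. Hence, for $A\subset\{|j|\ge2h\}$,
\begin{equation}\label{far}
E_\lambda\Bigl(\sum_{j\in A}D_{j,h}\Bigr)^2\le C(x+x^2),\qquad x=h^2\sum_{j\in A}v(bs_j)j^{-2}.
\end{equation}
By (\ref{mom}), after decreasing $b$ if necessary, we also have for all $j$
\begin{equation}\label{near}
E_\lambda|D_{j,1}|\le Cw(bs_j)/(1+|j|).
\end{equation}
Let $M\le1$. By (\ref{near}) and Lemma \ref{sums}, the indices $|j|\le MT$ contribute at most $CM^\epsilon$ in $L^1$ to $TD^{(1)}$ and $TD^{(2)}$. By (\ref{far}), the contribution of the other indices is bounded in $L^2$ for fixed $M$. This proves uniform integrability.

\emph{Case (G).} Fix $M>1+2\max t_i$. By Lemma \ref{sums} i), with probability tending to one $\xi_j=0$ for all $|j|\le MT$, and $\sum_{|j|\le2MT}\psi(s_j)\to0$. So these indices contribute $o_P(1)$ to each $D_{h_i}$, and by (\ref{near}) also to $TD_1$. For fixed $M'>M$ we have $\Sigma_b(M)-\Sigma_b(M')\to0$. By (\ref{far}), the indices $MT<|j|\le M'T$ are therefore negligible too. For $|j|>M'T$ and $h\in\{1,h_1,\dots,h_k\}$, (\ref{ratio}) gives $\varepsilon_{j,h}=(1+O(1/M')+o(1))\beta h/j$. Letting $M'\to\infty$ in (\ref{taylor}), and using $\beta^2\Sigma_1(M')\to1$, we obtain
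\[
D_{h_i}=t_i\zeta_\lambda-t_i^2/2+o_P(1),\qquad TD_1=\zeta_\lambda+o_P(1),\qquad\text{where }\ \zeta_\lambda=\beta T\sum_{|j|>T}S_j/j .
\]
The variance of $\zeta_\lambda$ tends to $1$, and its covariance with $S$ is zero by symmetry. By (\ref{mom}), its Lyapunov sum of third moments is at most $C\{\Sigma_{1/2}(1)-\Sigma_{1/2}(M')+\Sigma_{1/2}(M')/M'\}$ for every $M'>1$, so it tends to zero. The central limit theorem applies to $(S/B,\zeta_\lambda)$.

\emph{Case (S).} By (\ref{T}), $Tw(s_j)\to|x|^{\alpha\beta}$ when $j/T\to x\ne0$, and the convergence is bounded for $|j|\le MT$. With Lemma \ref{rv}, this shows that the points $(j/T,s_j\xi_j)$ with $|j|\le MT$ and $\xi_j>0$ converge in law to the points $(x_i,g_i)$ with $|x_i|\le M$. If $h/T\to t$ and $j/T\to x\notin\{0,t\}$, then
\[
\varepsilon_{j,h}\to|1-t/x|^{-\beta}-1,\qquad T\varepsilon_{j,1}\to\beta/x .
\]
So the random terms with $|j|\le MT$ converge jointly to the partial sums of the series for $W(t_i)$ and $W'(0)$. For the nonrandom terms,
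\[
\sum_{|j|\le MT}\{\psi(s_j)-\psi(s_{j-h})\}\to\int_{-M}^M(|x|^{\alpha\beta}-|x-t|^{\alpha\beta})\,dx=O(M^{\alpha\beta-1}).
\]
For $h=1$ this sum telescopes to $\psi(s_L)-\psi(s_{L+1})=O(T^{-2})$, where $L=\lfloor MT\rfloor$. The terms with $|j|\le MT$ contribute $O(1)$ to the variance of $S$, so they are asymptotically independent of $S/B$. Finally, since $\gamma<2$, (\ref{far}) and Lemma \ref{sums} ii) show that the terms with $|j|>MT$ are negligible as $M\to\infty$.
\end{proof}

In $TD_1$ and $D_{h_i}$ the coefficients of $\xi_j$, $j\in I$, are $O(T/J)=O(J^{-1/2})$. Thus Lemma \ref{llt} ii) applies to these variables.

\begin{coro}\label{tail}
We have $p\sim e^{\Lambda-\lambda u}/(\sqrt{2\pi}B)$ and $\log(1/p)\asymp J$. If $h_i/T\to t_i>0$, then, under $P$ and given $X_0>u$,
\[
\bigl(\lambda(X_{h_i}-u)\bigr)_{i\le k}\xrightarrow{d}\bigl(\mathcal E+W(t_i)\bigr)_{i\le k},
\]
where $\mathcal E$ is standard exponential and independent of $W$.
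\end{coro}

\begin{proof}
For any event $A$,
\begin{equation}\label{change}
P(A,\ X_0>u)=e^{\Lambda-\lambda u}E_\lambda[e^{-S};\ A,\ S>0].
\end{equation}
Apply Lemma \ref{llt} ii) with $T'=1$ on $\{S\le K\}$. By part i), $E_\lambda[e^{-S};S>K]\le Ce^{-K}/B$. Letting $K\to\infty$ gives both limits. Lastly, $s\kappa'(s)-\kappa(s)$ increases to $\log(1/q)$ and is of order $s^2$ near zero. So $\lambda u-\Lambda\asymp\sum\min(1,s_j^2)\asymp J$.
\end{proof}

\section{The mean number of upcrossings}

The next result is an asymptotic form of Rice's formula. It requires no density for the innovations.

\begin{teo}\label{rate}
As $u\uparrow x_F$,
\[
\mu(u)\sim R\,\frac{p(u)}{T(u)},\qquad\text{where }\ T(u)=\bigl(\log(1/p(u))\bigr)^{1-1/\gamma+o(1)} .
\]
\end{teo}

\begin{proof}
By stationarity $\mu=P(X_0>u\ge X_1)$. So (\ref{change}) and Corollary \ref{tail} give
\[
T\mu/p\sim\sqrt{2\pi}\,BT\,E_\lambda[e^{-S};\ 0<TS\le-TD_1].
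\]
Fix $K\ge1$. By Lemma \ref{llt} ii) with $T'=T$, the part where $TS\le K$ converges to $E\min\{W'(0)^-,K\}$. On the remaining part, $K/T<S\le2|D^{(i)}|$ for $i=1$ or $i=2$. Condition on the innovations that enter $D^{(i)}$, and apply Lemma \ref{llt} i) to the others. This is allowed because $K/T\ge J^{-3/4}$. The remaining part is therefore at most
\[
C\sum_{i=1}^2E_\lambda\bigl[T|D^{(i)}|;\ 2T|D^{(i)}|>K\bigr].
\]
Let $K\to\infty$ and use the uniform integrability in Lemma \ref{profile}. The order of $T$ follows from $\log(1/p)\asymp J$.
\end{proof}

\section{The upcrossings index}

We first show that clusters have length of order $T$, and that distant clusters are independent.

\begin{lema}\label{pair}
For all $h\ge1$, $\ P(X_h>u\mid X_0>u)\le C\exp\{-a\min(h,J^{3/4})/T\}$.
\end{lema}

\begin{proof}
We may assume $h\ge T$. Let $\mathcal F=\sigma(\xi_j:j\le0)$ and $L_t=\prod_{j\le0}\exp\{s_{j-t}Z_j-\kappa(s_{j-t})\}$ for $t\ge0$. Tilt by $\lambda X_t$ and apply Lemma \ref{llt} i), shifted by $t$, to the innovations with $j>0$. With Corollary \ref{tail} this gives $P(X_t>u\mid\mathcal F)\le CpL_t$. Hence
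\[
P(X_0>u,X_h>u)\le Cp\,E\sqrt{L_0L_h}
=Cp\exp\Bigl(-\sum_{j\ge0}\Bigl\{\frac{\kappa(s_j)+\kappa(s_{j+h})}2-\kappa\Bigl(\frac{s_j+s_{j+h}}2\Bigr)\Bigr\}\Bigr).
\]
Every term of the sum is nonnegative. Put $h'=\min(h,J^{3/4})$. For $j>h'$, (\ref{ratio}) gives $1-s_{j+h}/s_j\ge ah'/j$, and $\kappa''\ge a\kappa''(s_j)$ on $[0,s_j]$. By Lemma \ref{sums} ii), the sum is at least
\[
ah'^2\sum_{j>h'}v(s_j)j^{-2}\ge ah'^2V(h'/J)/J\ge ah'/T .
\]
The last step is Potter's bound for $y^2V(y)$, whose index is $\gamma>1$.
\end{proof}

\begin{lema}\label{trunc}
Let $l=\lceil J^{(2\beta+2)/(2\beta-1)}\rceil$ and $X'_t=\sum_{|j-t|\le l}c_{j-t}Z_j$. Then
\[
P\bigl(\mathbf 1_{\{X_0>u\}}\ne\mathbf 1_{\{X'_0>u\}}\bigr)=O(pJ^{-3/4})=o(p/T).
\]
\end{lema}

\begin{proof}
The variable $\Delta=\lambda(X_0-X'_0)$ is independent of $X'_0$. It satisfies $E\Delta^2\le CJ^{-2}$ and $Ee^{2\Delta}\le C$. If the indicators differ, then $\lambda(X'_0-u)$ lies between $0$ and $-\Delta$. Tilt by $\lambda X'_0$, note that $\log Ee^{\lambda X'_0}\le\Lambda$, and apply Lemma \ref{llt} i). Given $\Delta$, the event has probability at most $Cp(1+e^\Delta)(J^{-3/4}+|\Delta|)$. Now take expectations and use the Cauchy--Schwarz inequality.
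\end{proof}

Let $U_r$ be the number of upcrossings of $u$ by $X_0,\dots,X_r$.

\begin{prop}\label{block}
There are constants $H=H_1\ge H_2\ge\dots\ge0$, with $\sum_kH_k=R$, such that
\[
P(U_r\ge k)=\frac{rp}T\,(H_k+o(1)),\qquad k\ge1,
\]
whenever $r/T\to\infty$ and $r$ is bounded by a power of $J$.
\end{prop}

\begin{proof}
Fix $\delta>0$ and put $h=\lceil\delta T\rceil$. Let $U^\delta$ count the upcrossings of the subsequence $X_0,X_h,\dots,X_{h\lfloor r/h\rfloor}$, so that $U^\delta\le U_r$. By reversibility, $U^\delta$ has the law of the number of downcrossings of this subsequence. By Lemma \ref{pair},
\begin{equation}\label{anti}
\sum_{i_0\le i\le r/h}P(X_{ih}>u\mid X_0>u)\le C\sum_{i\ge i_0}e^{-ai\delta}+Cre^{-aJ^{1/4}},
\end{equation}
and the last term tends to zero. With Corollary \ref{tail} and the Borel--Cantelli lemma, this also shows that only finitely many of the variables $Y_i=\mathcal E+W(i\delta)$, $i\ge1$, are positive.

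Decompose the event of at least $k$ downcrossings according to the position of the $k$th last one. Each term is at most $p$, so positions within $i_0$ steps of the end are negligible. For the others, condition on the exceedance that starts the downcrossing. Apply Corollary \ref{tail} to the next $i_0$ steps and (\ref{anti}) to the rest, and let $i_0\to\infty$. This gives $P(U^\delta\ge k)=(rp/T)(H_k^\delta+o(1))$, where
\[
H_k^\delta=\delta^{-1}P\bigl(Y_1\le0,\ (Y_i)_{i\ge1}\text{ has exactly }k-1\text{ downcrossings of }0\bigr).
\]
Integrating out $\mathcal E$, we find
\[
R_\delta:=\sum_kH_k^\delta=\delta^{-1}E\bigl(1-e^{W(\delta)}\bigr)^+,\qquad
H_1^\delta=\delta^{-1}E\Bigl(1-\sup_{i\ge1}e^{W(i\delta)}\Bigr)^+ .
\]

Corollary \ref{tail} and Theorem \ref{rate} give $EU^\delta=(rp/T)(R_\delta+o(1))$ and $EU_r=(rp/T)(R+o(1))$. Hence $R_\delta\le R$, and Fatou's lemma shows that $R_\delta\to R$ as $\delta\to0$. Moreover
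\begin{equation}\label{grid}
P(U_r\ne U^\delta)\le E(U_r-U^\delta)=\frac{rp}T\,(R-R_\delta+o(1)).
\end{equation}
So all limit points of $TP(U_r\ge k)/(rp)$ lie in $[H_k^\delta,H_k^\delta+R-R_\delta]$. Thus the limit $H_k$ exists and equals $\lim_{\delta\to0}H_k^\delta$. We have $\sum H_k\ge R_\delta$ for every $\delta$, and $\sum H_k\le R$ by Fatou's lemma. Therefore $\sum H_k=R$.

It remains to identify $H_1$. For each $t_0>0$, $\sup_{t\ge t_0}W(t)\ne0$ almost surely. Indeed, when finite, this supremum is strictly increasing in $\zeta$ under (G), and in the mark of the largest negative point $x_i$ under (S). These variables have densities and are independent of everything else. Since $W$ is continuous, and differentiable at $0$, it follows that almost surely
\[
\delta^{-1}\Bigl(1-\sup_{i\ge1}e^{W(i\delta)}\Bigr)^+\longrightarrow W'(0)^-\,\mathbf 1_{\{W(t)<0\text{ for all }t>0\}} .
\]
The left side is at most $\delta^{-1}(1-e^{W(\delta)})^+$, which converges in $L^1$ by Scheff\'e's lemma. So $H_1=H$.
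\end{proof}

We can now prove the main result.

\begin{teo}\label{main}
Assume (\ref{filter}) and either (G) or (S).
\begin{enumerate}
\item[{\bf i)}] $\X$ has extremal index $\theta=0$ and upcrossings index
\[
\eta=\frac HR=\frac{2\,E\bigl[\,|W'(0)|\,;\ W(t)<0\text{ for all }t>0\bigr]}{E|W'(0)|}.
\]
\item[{\bf ii)}] Under (G), $\eta=1$. Under (S), $0<\eta<1$, and $\eta$ depends only on $\alpha$ and $\beta$.
\item[{\bf iii)}] If $n\mu(u_n)\to\nu>0$, then $\widetilde N_n$ converges in distribution to a compound Poisson process with rate $\eta\nu$ and multiplicity distribution $\widetilde\pi(k)=(H_k-H_{k+1})/H$, whose mean is $1/\eta$. Under (G) the limit is a Poisson process. In both cases $P(M_n\le u_n)\to e^{-\eta\nu}$.
\end{enumerate}
\end{teo}

\begin{proof}
The $H_k$ decrease and their sum is $R>0$, so $H>0$. Under (G), $H=R$. Under (S), let $x$ be the smallest positive Poisson point and $g$ its mark. Its term in (\ref{W}) has derivative $-\beta g/x$ at $0$ and value $g(1-2^{-\beta})$ at $3x$. The other terms have an almost surely finite sum at $3x$. Since $g$ is unbounded and independent of the rest, the event $\{W'(0)<0<W(3x)\}$ has positive probability. Hence $H<R$, which proves ii).

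For iii), Theorem \ref{rate} gives $np/T\to\nu/R$, so $J\asymp\log n$. By Lemma \ref{trunc}, with probability tending to one $X_t$ and $X'_t$ exceed $u_n$ at the same times $t\le n$. Divide $[1,n]$ into blocks of length $r=l^2$, separated by gaps of length $2l+1$. The expected number of upcrossings outside the complete blocks tends to zero. The numbers $U'$ of upcrossings of $X'_t$ in the blocks are i.i.d. By Lemma \ref{trunc} and Proposition \ref{block},
\[
(n/r)\,P(U'\ge k)\longrightarrow\nu H_k/R,\qquad k\ge1 .
\]
There are $(1+o(1))n/r$ blocks and $H_k\to0$, so the compound Poisson limit follows. Also $|P(M_n\le u_n)-P(\widetilde N_n([0,1])=0)|\le p\to0$.

The functions $p$ and $\mu$ are continuous, positive near $x_F$, and tend to zero. So levels of both kinds in Definition 1.1 exist, and iii) gives the value of $\eta$. If $np\to\tau$, then $n\mu\to0$ by Theorem \ref{rate}, and (\ref{rice}) gives $\theta=0$.
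\end{proof}

Combining Theorems \ref{rate} and \ref{main} shows exactly how fast the extremal index degenerates: at the level $u$ its role is played by $H/T(u)$.

\begin{coro}
If $np(u_n)/T(u_n)\to x>0$, then $P(M_n\le u_n)\to e^{-Hx}$.
\end{coro}

\section{The choice of the run length}

Let $X_{n-k_n:n}$ be the $(k_n+1)$th largest of $X_1,\dots,X_n$. With upcrossings taken at this random level, define
\[
\widehat\eta_n(m)=\frac{\#\{m<i<n:\text{ upcrossing at }i,\text{ none at }i-m,\dots,i-1\}}{\#\{1\le i<n:\text{ upcrossing at }i\}} .
\]
The estimator of \cite{seb} is $\widehat\eta_n(2)$.

\begin{teo}\label{est}
Assume (\ref{filter}) and either (G) or (S). Let $n^{\epsilon_0}\le k_n\le n^{1-\epsilon_0}$ for some $\epsilon_0>0$, and let $T=T(u_n)$, where $np(u_n)=k_n$.
\begin{enumerate}
\item[{\bf i)}] If $m=o(T)$, in particular if $m$ is fixed, then $\widehat\eta_n(m)\xrightarrow{P}1$.
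\item[{\bf ii)}] If $m/T\to\infty$ and $m$ is bounded by a power of $\log n$, then $\widehat\eta_n(m)\xrightarrow{P}\eta$. This holds for $m=\lceil\log n\rceil$, whatever the parameters.
\end{enumerate}
\end{teo}

\begin{proof}
Here $J\asymp\log n$ and $T=O(\sqrt{\log n})$. We first find the limit of $\mu_m/\mu$. In case i), put $h=\lceil\delta T\rceil$. An upcrossing at a time in $[m,h)$ that follows another within $m$ steps is not the first one counted by $U_h$. Therefore
\[
(h-m)(\mu-\mu_m)\le E(U_h-1)^+\le h\mu-P(X_0\le u_n<X_h)=\delta p\,(R-R_\delta+o(1)).
\]
So $\limsup(1-\mu_m/\mu)\le1-R_\delta/R$, and letting $\delta\to0$ gives $\mu_m/\mu\to1$. In case ii), note that $P(U_r\ge1)=\sum_{i=0}^{r-1}\mu_i$, with $\mu_0=\mu$, and that $\mu_i$ decreases in $i$. Hence
\[
P(U_{2m}\ge1)-P(U_m\ge1)\le m\mu_m\le P(U_m\ge1),
\]
and Proposition \ref{block} gives $\mu_m/\mu\to\eta$.

Consider three counts: the numerator of $\widehat\eta_n(m)$, its denominator, and the number of exceedances. Changing one exceedance indicator changes each of them by at most $2$; a comparison of this kind is used in \cite[Section 5]{seb}. By Lemma \ref{trunc}, replacing $X_t$ by $X'_t$ at the level $u_n$ changes each count by $o(k_n/T)$ in $L^1$. For $X'_t$, each count is a sum of $(2l+m+2)$-dependent indicators with means $O(p)$. Its variance is thus $O(k_n(l+m))=o((k_n/T)^2)$. So at the level $u_n$ the three counts equal $n\mu_m$, $n\mu$ and $k_n$, up to errors $o_P(k_n/T)$.

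Exactly $k_n$ observations exceed $X_{n-k_n:n}$. Passing to this level therefore changes only $o_P(k_n/T)$ indicators. Since $n\mu\sim Rk_n/T$, we conclude that $\widehat\eta_n(m)=\mu_m/\mu+o_P(1)$.
\end{proof}

\begin{nota}
Under (S), the proof and (\ref{local}) show that none of the conditions $\widetilde D^{(k)}$ holds. Yet the estimates for all fixed run lengths agree in the limit. Such agreement is therefore no guarantee that a local dependence condition is satisfied.
\end{nota}

\section{Some examples}

\subsection{Discrete innovations}

Let $\xi$ be Bernoulli or Poisson, or let the innovations be the discrete uniform ones of \cite{chm}, centred. Then (G) holds for every $\beta>1/2$, and $V(0+)<\infty$. So $\theta=0$, $\eta=1$ and $\mu/p\asymp(\log(1/p))^{-1/2}$.

\subsection{Censored innovations}

Suppose that $F_0(x)\sim Cx$. This is the case for the positive part of a normal variable, and for an exponential amount that is replaced by zero with probability $q$. Then $\alpha=1$, and the transition takes place at the boundary between short and long memory. At the level of the maximum of $n$ observations we obtain the following.
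\begin{center}
\begin{tabular}{cccc}
\hline
$\beta$ & order of $T$ & law of $W'(0)$ & upcrossings index\\
\hline
$\beta>1$ & $(\log n)^{1/2}$ & normal & $\eta=1$\\
$\beta=1$ & $(\log n/\log\log n)^{1/2}$ & normal & $\eta=1$\\
$1/2<\beta<1$ & $(\log n)^{\beta/(1+\beta)}$ & $(1+\beta)$-stable & $0<\eta<1$\\
\hline
\end{tabular}
\end{center}
The last row includes the symmetric fractional filter with transfer function proportional to $|1-e^{i\omega}|^{\beta-1}$. For this filter, Bernoulli and censored normal innovations give the same correlations but different upcrossings indices.

\subsection{Periodically modulated filters}

A periodic ripple in the filter adds upcrossings without adding clusters. Its effect on $\eta$ has a closed form.

\begin{teo}
Assume (G) or (S), and replace the last condition in (\ref{filter}) by
\[
c_j-c_{j+1}=(\rho_j+o(1))\,\beta j^{-\beta-1},
\]
where the real sequence $\rho_j$ has period $d$ and mean $1$. Then $\theta=0$ and
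\[
\eta=\frac{H}{R\,\|\rho\|_\gamma},\qquad\text{where }\ \|\rho\|_\gamma=\Bigl(\frac1d\sum_{j=1}^d|\rho_j|^\gamma\Bigr)^{1/\gamma}.
\]
Under (G) this is $\eta=1/\|\rho\|_2$, whatever the law of the innovations.
\end{teo}

\begin{proof}
We still have $c_j\sim|j|^{-\beta}$ and $|c_{j-1}/c_j-1|\le C/(1+|j|)$. Relation (\ref{ratio}) holds when $d$ divides $h$ and when $|h|\to\infty$. Lemma \ref{sums} is unchanged, and its proof shows that each residue class modulo $d$ carries asymptotically a fraction $1/d$ of the sum in ii). In Lemma \ref{llt} we use only the multiples of $d$ in $I$. Lemma \ref{profile} holds with $TD_d/d$ in place of $TD_1$. Corollary \ref{tail} and Lemmas \ref{pair} and \ref{trunc} are then unchanged.

For $TD_1$ we now have $\varepsilon_{j,1}=(\rho_j^*+o(1))\beta/j$, where $\rho_j^*=\rho_{j-1}$ for $j>0$ and $\rho_j^*=\rho_{|j|}$ for $j<0$. Under (G), $TD_1$ is approximated by $\beta T\sum_{|j|>T}\rho_j^*S_j/j$, whose variance tends to $\|\rho\|_2^2$. Its covariance with $S$ is $\beta T\sum_{j>T}(\rho_{j-1}-\rho_j)v(s_j)/j$. This is $O(1)=o(B)$ by summation by parts, because the increments of $v(s_j)/j$ are $O(j^{-2})$. Under (S), each Poisson point acquires an independent uniform residue $\tau_i$, and the limit of $TD_1$ is $-\beta\sum\rho_{\tau_i}g_i/x_i$. By the computation in (\ref{stable}), in both cases the limit has the law of $\|\rho\|_\gamma W'(0)$ and is independent of $\zeta_0$. Uniform integrability holds as before. The proof of Theorem \ref{rate}, applied to the lags $1$ and $d$, gives
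\[
\mu\sim\|\rho\|_\gamma Rp/T,\qquad P(X_0\le u<X_d)\sim dRp/T .
\]

In the proof of Proposition \ref{block}, take $h\sim\delta T$ divisible by $d$. By the second relation, (\ref{grid}) holds for each subsequence $(X_{i+td})_t$, $0\le i<d$, compared with its own grid $(X_{i+th})_t$. These $d$ grids have the same exceedance indicators outside an event of probability $O(r\mu/h)=o(rp/T)$. End effects have probability $O(p)=o(rp/T)$. If $U_r\ge1$, then one of the $d$ subsequences has an exceedance. Hence
\[
P(U^\delta\ge1)\le P(U_r\ge1)\le P(U^\delta\ge1)+\frac{rp}T\{d(R-R_\delta)+o(1)\}.
\]
Letting $\delta\to0$ gives $P(U_r\ge1)\sim Hrp/T$. The blocking argument of Theorem \ref{main} now yields $\eta=\lim Hp/(T\mu)$, and $\theta=0$ follows from (\ref{rice}).
\end{proof}

With discrete innovations, the staircase filter $c_j=(1+d\lfloor|j|/d\rfloor)^{-\beta}$ has $\eta=d^{-1/2}$. The choice $\rho_j=1+(-1)^jx$ gives $\eta=(1+x^2)^{-1/2}$. So every pair $(\theta,\eta)$ with $\theta=0$ and $0<\eta\le1$ is attained by a moving average of coin tosses.

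\section{Conclusions}

For the linear processes studied here the extremal index is zero, and the maximum is described by the upcrossing rate and the upcrossings index. With a smooth filter, Rice's approximation is asymptotically exact when the slope of a high excursion is normal. When the slope is stable with index below $2$, it overstates the rate of clusters by the factor $1/\eta$. Upcrossings within a cluster are then a distance of order $T\to\infty$ apart, so the run length of an estimator has to grow with the sample.

The transition has been located for all regularly varying $F_0$ of positive index. We have not shown that (G) is necessary for $\eta=1$ without regular variation, and we have not derived the limit distribution of the estimator. Since $T$ is at most of order $\sqrt{\log n}$, the limits should be expected to set in slowly.

\end{document}
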